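\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\aE}{\overline{E}}
\newcommand{\tz}{\theta_0}
\newcommand{\tes}{\hat\theta_n}
\newcommand{\lam}{\lambda}
\newcommand{\p}{\partial}

\title[Volatility regression with corrupted covariates]{Volatility regression with corrupted covariates:\\ the $n^{3/4}$ threshold and the exact minimax error}
\author{Claude}
\date{Autonomous unpublished manuscript}

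\begin{document}

\begin{abstract}
We study parametric volatility regression from $n$ high-frequency observations when $k$ values of the covariate process are replaced by an adversary who sees the whole sample. The usual limit for efficient robust estimation is $k=o(\sqrt n)$. We show that here it is $k=o(n^{3/4})$. In a general multivariate semimartingale model, a windowed version of the robustified Gaussian quasi-score attains the clean mixed normal limit throughout this range, and has error $O_p(n^{-1/2}+kn^{-5/4})$ for all $k=o(n)$. Consistent estimation remains possible when a positive fraction of the covariate values is wrong. For a wide class of models with Brownian covariates, we prove that the threshold cannot be improved. In a log-linear model we determine the minimax error above the threshold, including its constant: it is $(\gamma^2/2n)^{1/4}\Phi^{-1}(1/2+k/n)$, where $\gamma$ is the volatility of the covariate.
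\end{abstract}

\maketitle

\section{Introduction}

Consider the volatility regression model
\begin{equation}\label{model}
\begin{split}
Y^\star_t&=Y^\star_0+\int_0^t\mu_s\,ds+\int_0^t\sigma(X^\star_{s-},\theta)\,dw_s,\\
X^\star_t&=X^\star_0+\int_0^t\sigma'_{s-}\,dw'_s+A_t,
\end{split}
\end{equation}
where $w'=(w,w^\dagger)$ is a standard Wiener process and $A$ collects the drift and the jumps of the covariate. The model is sampled at the times $t_j=j/n$, $0\le j\le n$, and $k$ of the recorded covariate values are wrong. Nothing is known about which ones they are or how they were produced. How large may $k$ be before the estimation of $\theta$ suffers, and what is the best accuracy when $k$ is larger?

For a clean sample, the Gaussian quasi-maximum-likelihood estimator is asymptotically mixed normal at rate $\sqrt n$, with the inverse Fisher information as covariance \cite{GJ93,Gob01,UY13}. The relevant work on contaminated samples falls into three groups.
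\begin{itemize}
\item \textit{Outliers in the response.} Jump filters \cite{SY06,IY21}, pre-averaging \cite{COP14} and divergence-based estimators \cite{LS13,NS26} limit the effect of anomalous increments.
\item \textit{Outliers in the response and the covariate.} Eguchi and Masuda \cite{EM25}, our starting point, taper each term of the Gaussian quasi-score by a power of the Gaussian density; see \cite{EM26} for model selection. They recover the clean limit law under finitely many adapted jumps and spikes in both processes. Their argument needs the expected number of affected observations to be $o(\sqrt n)$, and the covariate spikes to have moments of all orders.
\item \textit{General theory of robustness.} With independent observations, $k$ arbitrary outliers cause an error of order $k/n$ \cite{Hub64,CGR18}. Efficiency then requires $k=o(\sqrt n)$, and consistency requires $k=o(n)$. In regression, outlying covariates, or leverage points, are regarded as particularly dangerous \cite{HRRS86,Rou84}. For linear state-space models, \cite{CKMY22} estimates the trajectory under a constant fraction of corruptions, provided that their positions are random.
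\end{itemize}

The purpose of this paper is to show that covariate outliers in \eqref{model} obey a different law, and to determine that law.
\begin{enumerate}
\item \textit{Any $o(n^{3/4})$ covariate outliers are asymptotically free.} We construct an estimator with the clean limit law under $o(n^{3/4})$ arbitrary covariate outliers and $o(\sqrt n)$ arbitrary response outliers. For larger $k$ we obtain the rate $kn^{-5/4}$. In general position this extends to any fraction of corrupted covariate values below one half (Theorem \ref{thm1}).
\item \textit{The threshold is sharp.} Suppose that the covariate is a Brownian motion independent of $w$, and that a change of the parameter can be imitated by a change of the covariate. Then no regular estimator keeps its limit law when $k\ge cn^{3/4}$, and the rate $\sqrt n$ is lost when $k\gg n^{3/4}$ (Theorem \ref{thm2}).
\item \textit{Above the threshold the problem has an exact solution.} In the basic log-linear model we find the minimax error with its constant, and a median attains it (Theorem \ref{thm3}). This is a counterpart of Huber's minimax bias theorem \cite{Hub64}, except that the bias now vanishes as $n\to\infty$.
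\end{enumerate}
We are not aware of an earlier guarantee beyond $k=o(\sqrt n)$, or of an earlier lower bound, for covariate contamination in \eqref{model}.

The estimator compares each covariate value with about $\sqrt n$ subsequent increments of the response, and bounds the outcome of each comparison. For the exact lower bound, we approximate the conditional law of the covariate given the response by a Gaussian autoregression, at bounded cost in relative entropy. We then couple this autoregression with its translate so that they disagree no more often than their one-dimensional marginals require.

Section \ref{sec2} sets up the model and explains the exponent informally. Section \ref{sec3} defines the estimators and states the theorems. Appendix \ref{appA} contains auxiliary results, and Appendices \ref{appB} to \ref{appD} prove the three theorems in order.

\subsection*{Basic notation and convention}
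The constants $C,c>0$ depend neither on $n$ nor on the tuning parameter $\lam$, and may change between occurrences. Matrices and linear maps carry the Frobenius norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$, and $\top$ denotes the adjoint. We write $\phi(\cdot;\Sigma)$ for the $N(0,\Sigma)$ density, $\Phi$ for the standard normal distribution function, $\|\cdot\|$ for total variation distance and $\KL$ for relative entropy. We put $\ell=\lceil\sqrt n\rceil$, $\int_i=\int_{t_{i-1}}^{t_i}$ and $Z_i=\sqrt n(w_{t_i}-w_{t_{i-1}})$. Symbols introduced in a proof are local to it.

\section{Volatility regression model with corrupted covariates}\label{sec2}

\subsection{Setup and assumptions}
Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le1},P)$ satisfy the usual conditions. The processes $Y^\star$ in $\R^d$ and $X^\star$ in $\R^{d'}$ follow \eqref{model} with $\theta=\tz$, a point of a bounded convex open set $\Theta\subset\R^p$. Put $S=\sigma\sigma^\top$.

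\begin{ass}[Coefficients]\label{A1}
The function $\sigma(\cdot,\tz)$ is of class $C^2$. The function $S$ is of class $C^2$ and positive definite on a neighborhood of $\R^{d'}\times\overline\Theta$. The processes $\mu$ and $A$ are c\`adl\`ag and adapted, $A$ has finite variation, and $\sigma'$ is a semimartingale.
\end{ass}

No moment or growth condition is imposed. The clean sample consists of
\[
x_j^\star=X^\star_{t_j}\quad(0\le j\le n),\qquad y_j^\star=\sqrt n\,(Y^\star_{t_j}-Y^\star_{t_{j-1}})\quad(1\le j\le n),
\]
and we observe $(x_j)$ and $(y_j)$ in its place.

\begin{ass}[Contamination]\label{A2}
With probability tending to one,
\[
\#\{j:x_j\ne x_j^\star\}\le k_n,\qquad \#\{j:y_j\ne y_j^\star\}\le m_n .
\]
\end{ass}

The positions and values of the outliers are otherwise arbitrary, and may depend on the future. A jump of the response alters one $y_j$ and a spike alters two, so finitely many of either are covered by any $m_n\to\infty$. The covariate may contain the response, together with its jumps, among its components.

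Define a linear map $B(x,\theta)$ from $\R^p$ to the symmetric $d\times d$ matrices, and the Fisher information $\I$, by
\[
B(x,\theta)u=\big(S^{-1/2}\,\p_\theta S[u]\,S^{-1/2}\big)(x,\theta),\qquad
\I=\frac12\int_0^1(B^\top B)(X^\star_t,\tz)\,dt .
\]
Let $\mathcal K$ consist of the functions $|S(\cdot,\theta)-S(\cdot,\tz)|/|\theta-\tz|$ for $\theta\in\overline\Theta\setminus\{\tz\}$ and $|\p_\theta S(\cdot,\tz)[u]|$ for $|u|=1$. This family is compact under locally uniform convergence. By upper semicontinuity, the maximum
\[
\pi_0=\max_{f\in\mathcal K}\mathrm{Leb}\{t\le1:f(X^\star_t)=0\}
\]
is attained.

\begin{ass}[Identifiability]\label{A3}
We have $\pi_0<1$ a.s.
\end{ass}

This says that the path identifies $\tz$ and that $\I$ is nonsingular. The case $\pi_0=0$ corresponds to a design in general position. It occurs, for example, for $S=\exp(\theta_1+\theta_2x)$ with a Brownian covariate.

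\subsection{Preliminary observation}
Our benchmark is the scalar log-linear model
\begin{equation}\label{bench}
dY^\star_t=e^{(\theta+X^\star_t)/2}\,dw_t,\qquad X^\star_t=X_0^\star+\gamma w^\dagger_t,\qquad X_0^\star\sim N(0,1),
\end{equation}
with a known $\gamma>0$. The following discussion is informal and is not used in the proofs.

The $\sqrt n$ increments of the response around time $t$ determine $\theta+X^\star_t$ to accuracy $n^{-1/4}$. A covariate value that is wrong by much more than this can be recognized. One that is wrong by less moves an average of $n$ terms by only $n^{-5/4}$. This suggests an error of order $kn^{-5/4}$, which reaches $n^{-1/2}$ at $k=n^{3/4}$.

A quasi-likelihood that matches $x_j$ with the single increment $y_{j+1}$ does not exploit this. By \eqref{meanz} below, a unit shift of $x_j$ changes the mean of the corresponding tapered score by a quantity of order one. Thus $k$ such shifts move the estimator by an amount of order $k/n$. Nor is it enough to smooth the covariate, since the corrupted values may be consecutive.

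\section{Windowed Gaussian quasi-score}\label{sec3}

\subsection{Preliminary estimators}
For $0\le j\le n-\ell$, let
\[
r_j(\theta)=\Big|\frac1\ell\sum_{i=j+1}^{j+\ell}y_iy_i^\top-S(x_j,\theta)\Big|.
\]
Let $\tilde\theta_n$ maximize $\#\{j:r_j(\theta)\le n^{-1/4}\log n\}$ over $\overline\Theta$. Following the least median of squares method \cite{Rou84}, let $\check\theta_n$ minimize the median of the $r_j(\theta)$. All optimizers are chosen measurably.

\subsection{The estimating function}
For $\lam\in[0,1]$ and $v\in\R^d$, put
\[
z_\lam(v)=(1+\lam)^{1+d/2}e^{-\lam|v|^2/2}\big\{(1+\lam)vv^\top-I_d\big\}.
\]
A Gaussian integration shows that, for $v\sim N(0,\Sigma)$,
\begin{equation}\label{meanz}
E[z_\lam(v)]=(1+\lam)^{1+d/2}\det(I_d+\lam\Sigma)^{-1/2}(\Sigma-I_d)(I_d+\lam\Sigma)^{-1}.
\end{equation}
Up to positive scalar weights on its terms, the H\"older-based quasi-score of \cite{EM25} is $\sum_jB(x_j,\theta)^\top z_\lam(S(x_j,\theta)^{-1/2}y_{j+1})$. We replace the single increment by a window. For $\lam=\lam_n\in[n^{-1/10},1]$, set
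\[
L=\lceil\lam\sqrt n\rceil,\quad \tau=\lam^{-2}n^{-1/4},\quad
\psi(v)=\frac{v}{\sqrt{1+|v|^2/\tau^2}},\quad W=\frac{B}{\max(1,\lam|B|)},
\]
where $\psi$ acts on symmetric matrices, and define
\begin{equation}\label{defG}
\G_n(\theta)=\frac1{2n}\sum_{j=0}^{n-L}W(x_j,\theta)^\top\,
\psi\Big(\frac1L\sum_{i=j+1}^{j+L}z_\lam\big(S(x_j,\theta)^{-1/2}y_i\big)\Big).
\end{equation}
Our estimator $\tes$ minimizes $|\G_n(\theta)|$ over $\{\theta\in\overline\Theta:|\theta-\tilde\theta_n|\le n^{-1/5}\}$.

The weight $W$ is of Mallows type \cite{HRRS86}, and bounded functions of block means were studied for independent data in \cite{Min19}. The essential feature of \eqref{defG} is that the covariate is frozen over each window. Each $x_j$ therefore enters only one term, and that term has size at most $\tau/\lam=\lam^{-3}n^{-1/4}$.

\subsection{Main results}

\begin{thm}\label{thm1}
Let Assumptions \ref{A1} to \ref{A3} hold with $m_n=o(\sqrt n)$.
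\begin{enumerate}
\item Suppose that
\begin{equation}\label{tuning}
\lam_n\to0,\qquad \lam_n^{-3}\big(k_nn^{-3/4}+m_nn^{-1/2}\big)\to0 .
\end{equation}
Then $\sqrt n(\tes-\tz)$ converges stably in law to $\I^{-1/2}\mathsf Z$, where $\mathsf Z\sim N(0,I_p)$ is independent of $\mathcal F$. Moreover, $(2n)^{-1}\sum_j(W^\top W)(x_j,\tes)\to\I$ in probability.
\item If $\lam\in(0,1]$ is fixed and $k_n=o(n)$, then $\tes-\tz=O_p(n^{-1/2}+k_nn^{-5/4})$.
\item If $\pi_0+\limsup_nk_n/n<1/2$ a.s., then $\check\theta_n-\tz=O_p(n^{-1/4})$.
\end{enumerate}
\end{thm}

A sequence satisfying \eqref{tuning} exists exactly when $k_n=o(n^{3/4})$. Parts (2) and (3) use no knowledge of $k_n$.

For the converse we take $m_n=0$. We assume that, for some $u\ne0$ and some locally bounded measurable $a:\R^{d'}\to\R^{d'}$,
\begin{equation}\label{confound}
\p_\theta S(x,\tz)[u]=\p_xS(x,\tz)[a(x)],\qquad x\in\R^{d'}.
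\end{equation}
For a scalar response, this holds for every $u$ whenever $\p_xS(\cdot,\tz)$ has no zero. We call a contamination \emph{non-anticipating} if $x_j-x_j^\star$ is a function of $x_0^\star,\dots,x^\star_{j}$ and of independent coin tosses. We call an estimator $T_n$ \emph{regular with limit $\nu$} if, for every $t\ge0$, the pair $(\sqrt n(T_n-\theta_n),X^\star)$ converges in law to $\nu$ on $\R^p\times C([0,1];\R^{d'})$ for clean samples with parameter $\theta_n=\tz+tu/\sqrt n$.

\begin{thm}\label{thm2}
Let Assumption \ref{A1} and \eqref{confound} hold, with $\mu=0$ and $X^\star=X_0^\star+\gamma w^\dagger$ for some $\gamma>0$. In each of the following cases, there is a non-anticipating contamination that satisfies Assumption \ref{A2} with $m_n=0$ and has the stated property.
\begin{enumerate}
\item If $k_n/n^{3/4}\to\infty$: for some $t_n\to\infty$, the total variation distance between the contaminated sample under $\tz$ and the clean sample under $\tz+t_nu/\sqrt n$ tends to zero.
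\item If $\liminf_nk_n/n^{3/4}>0$ and $T_n$ is regular with limit $\nu$: for the contaminated sample under $\tz$, the pair $(\sqrt n(T_n-\tz),X^\star)$ does not converge in law to $\nu$.
\end{enumerate}
\end{thm}

In these models, under Assumption \ref{A3}, the estimator of Theorem \ref{thm1}(1) is regular, by its expansion \eqref{expansion} and Le Cam's third lemma. So the clean limit law can be retained if and only if $k_n=o(n^{3/4})$.

Now consider the benchmark \eqref{bench} with clean responses, and write $P_\theta$ for its law. The worst-case error of an estimator is the universally measurable variable
\[
\mathcal E_n(T_n,\theta)=\sup\big\{|T_n(x,y^\star)-\theta|:\ \#\{j:x_j\ne x_j^\star\}\le k_n\big\}.
\]
Put $\kappa=\gamma/\sqrt{2n}$ and $H=\lceil\sqrt n\,\min(\log n,k_nn^{-3/4})\rceil$. For $-H<i\le H$, let the weights $q_i$ be proportional to $e^{-\kappa|i-1/2|}$ and sum to one. These are the exponential weights of Foster and Nelson \cite{FN96}. Define
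\[
\bar\theta_n=\operatorname*{median}_{H\le j\le n-H}\Big\{\log\sum_iq_i\,y_{j+i}^2-x_j\Big\},\qquad
b_n=\Big(\frac{\gamma^2}{2n}\Big)^{1/4}\Phi^{-1}\Big(\frac12+\frac{k_n}{n}\Big).
\]

\begin{thm}\label{thm3}
In the model \eqref{bench}, let $k_n/n^{3/4}\to\infty$ and $\limsup_nk_n/n<1/2$. There is $c>0$ such that the following hold for every $\eta\in(0,1)$ and every sequence of estimators $T_n$.
\begin{enumerate}
\item $\sup_{\theta\in\Theta}P_\theta[\mathcal E_n(\bar\theta_n,\theta)>(1+\eta)b_n]\to0$.
\item $\liminf_n\sup_{\theta\in\Theta}P_\theta[\mathcal E_n(T_n,\theta)\ge(1-\eta)b_n]\ge c$.
\item There are $\theta_n\in\Theta$ and non-random vectors $\Upsilon_n$, with at most $k_n$ nonzero entries, such that
\[
\liminf_nP_{\theta_n}\big[|T_n(x^\star+\Upsilon_n,y^\star)-\theta_n|\ge c\,b_n/\sqrt{\log n}\,\big]\ge c .
\]
\end{enumerate}
\end{thm}

Thus $b_n$ is, to first order, the smallest error that can be guaranteed with probability tending to one. Since $b_n\asymp k_nn^{-5/4}$, the rates in Theorem \ref{thm1} cannot be improved in general. Part (3) shows that spikes fixed in advance of the data are as harmful, up to a factor of at most order $\sqrt{\log n}$.

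\begin{rem}
The asymmetry between $k_n$ and $m_n$ is real. In \eqref{bench}, the conditional laws of $y_j^\star$ given $X^\star$ under $\theta$ and $\theta+\delta$ are at distance $O(\delta)$ in total variation. Changing $O_p(n\delta)$ increments therefore turns one sample into the other, and the rate $\sqrt n$ is lost when $m_n\gg\sqrt n$.
\end{rem}

\begin{rem}
The exact constant is proved only for \eqref{bench}, and we do not determine the optimal constant when $k_n\asymp n^{3/4}$. We require $\sigma'$ to be a semimartingale, whereas \cite{EM25} assumes mean-square continuity; this controls the bias of the long windows. The results are asymptotic, and no numerical study is included.
\end{rem}

\appendix

\section{Auxiliary asymptotics}\label{appA}

\subsection{Localization and basic estimates}
All moment estimates below concern the clean sample. We stop the processes strictly before a stopping time that exceeds $1$ with probability arbitrarily close to one, and set $\sigma'=0$ from then on. We may thus assume that $X^\star$, $\mu$ and the total variation of $A$ are bounded, and that $\sigma'$ is the sum of a bounded martingale and a process of bounded total variation. Assumption \ref{A3} is used only pathwise, on the event where no stopping occurs.

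Write $S_j,\sigma_j,B_j,W_j$ for the values at $(x_j^\star,\tz)$, and put $O_j=S_j^{-1/2}\sigma_j$, so that $O_jO_j^\top=I_d$. Let $E_j=E[\,\cdot\,|\mathcal F_{t_j}]$. For variables indexed by $j$, let $\aE\,\xi_j=n^{-1}\sum_{j=0}^{n-L}E\xi_j$, and let $\sup_s$ run over $[t_j,t_{j+L}]$.

Every time point lies in at most $L+1$ windows, so Doob's inequality gives
\begin{equation}\label{osc}
\aE\sup_s\big(|A_s-A_{t_j}|+|\sigma'_s-\sigma'_{t_j}|^2+|X_s^\star-x_j^\star|^2\big)\le CL/n .
\end{equation}
By the Burkholder--Davis--Gundy inequality, uniformly in the lag $i-j\in\{1,\dots,L\}$,
\begin{equation}\label{euler}
\aE\,|y_i^\star-\sigma_jZ_i|^q\le CL/n,\qquad q=2,4 .
\end{equation}
The case $\lam=1$ gives these bounds with $\ell$ in place of $L$. Differentiation shows that
\begin{equation}\label{zb}
\begin{gathered}
|z_\lam(v)|\le C\min(1+|v|^2,\lam^{-1}),\qquad |\p z_\lam(v)|\le C\min(|v|,\lam^{-1/2}),\\
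|\p^2z_\lam(v)|\le C,\qquad |z_\lam(v)-z_0(v)|\le C\lam(1+|v|^4).
\end{gathered}
\end{equation}
The function $\psi$ is odd and $1$-Lipschitz, $\p\psi(0)$ is the identity, and
\begin{equation}\label{psib}
|\psi|\le\tau,\quad|\p^2\psi|\le\frac C\tau,\quad|\p^3\psi|\le\frac C{\tau^2},\quad
\langle h,\p\psi(v)h\rangle\ge\frac{|h|^2}{(1+|v|^2/\tau^2)^{3/2}} .
\end{equation}

\subsection{The preliminary estimators}

\begin{lem}\label{lem:nd}
Almost surely, $\lim_{c\downarrow0}\limsup_n\sup_{f\in\mathcal K}n^{-1}\#\{j:f(x_j^\star)\le c\}\le\pi_0$.
\end{lem}

\begin{proof}
Otherwise, by compactness, there are $\epsilon>0$, $c_i\to0$, $n_i\to\infty$ and $f_i\to f\in\mathcal K$ along which the proportion exceeds $\pi_0+\epsilon$. Fix $\eta>0$. For large $i$, the inequality $f_i(x_j^\star)\le c_i$ implies $f(x_j^\star)\le\eta$. Since $X^\star_{\lfloor nt\rfloor/n}\to X_t^\star$ for almost every $t$, Fatou's lemma gives $\mathrm{Leb}\{t:f(X_t^\star)\le\eta\}\ge\pi_0+\epsilon$. Letting $\eta\downarrow0$ contradicts the definition of $\pi_0$.
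\end{proof}

\begin{lem}\label{lem:pilot}
Theorem \ref{thm1}(3) holds. If $k_n=o(n)$ and $m_n=o(\sqrt n)$, then $\tilde\theta_n-\tz=O_p(n^{-1/4}\log n)$.
\end{lem}

\begin{proof}
Let $M_n\to\infty$. Call $j$ good if $x_j=x_j^\star$ and $r_j(\tz)\le M_nn^{-1/4}$. By \eqref{euler}, the clean version of $r_j(\tz)$ has average expectation at most $Cn^{-1/4}$. At most $\ell m_n=o(n)$ windows contain a corrupted response. Hence all but $k_n+o_p(n)$ indices are good. For a good $j$,
\begin{equation}\label{fit}
r_j(\theta)\le M_nn^{-1/4}\quad\Longrightarrow\quad|S(x_j^\star,\theta)-S_j|\le2M_nn^{-1/4}.
\end{equation}

Take $M_n=\log n$ and $k_n=o(n)$. By the definition of $\tilde\theta_n$, the left side of \eqref{fit} holds at $\tilde\theta_n$ for all but $o_p(n)$ indices. Lemma \ref{lem:nd} and $\pi_0<1$ give the rate of $\tilde\theta_n$.

Now let $\epsilon=\limsup_nk_n/n<1/2-\pi_0$. More than half of the indices are good, with probability tending to one. The left side of \eqref{fit} then holds at $\check\theta_n$ for at least half of the indices, and so for at least $(1/2-\epsilon-o_p(1))n$ good ones. Lemma \ref{lem:nd} gives $\check\theta_n-\tz=O_p(M_nn^{-1/4})$. Since $M_n\to\infty$ was arbitrary, the claim follows.
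\end{proof}

\subsection{The quasi-score at the true value}
Let $\G_n^\star$ be \eqref{defG} computed from the clean sample. Let $\bar z_j(\theta)$ be the argument of $\psi$ in its $j$th term, and put $\bar z_j=\bar z_j(\tz)$. Define
\[
N_j=\frac1L\sum_{i=j+1}^{j+L}z_\lam(O_jZ_i),\qquad
\Delta_n=\frac1{2\sqrt n}\sum_{i=1}^nB_{i-1}^\top z_0(O_{i-1}Z_i).
\]
Given $\mathcal F_{t_j}$, the terms of $N_j$ are independent, and they are centered by \eqref{meanz}. Note that $L\le2\lam\sqrt n$ and $(\tau^2L)^{-1}\le\lam^3$. From \eqref{euler} and \eqref{zb},
\begin{equation}\label{L2}
E|N_j|^4\le CL^{-2},\qquad\aE\,|\bar z_j-N_j|^2\le\frac{CL}{\lam n}\le\frac{C\lam}L,\qquad\aE\,|\bar z_j|^2\le C\lam^3\tau^2 .
\end{equation}

\begin{lem}\label{lem:score}
We have $\sqrt n\,\G_n^\star(\tz)=O_p(1)$. If $\lam\to0$, then $\sqrt n\,\G_n^\star(\tz)=\Delta_n+o_p(1)$.
\end{lem}

\begin{proof}
\textit{Step 1: expansion of a window.} For $j<i\le j+L$, write $y_i^\star-\sigma_jZ_i=\eta_{ji}+\rho_{ji}+\rho'_{ji}$, where
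\begin{align*}
\eta_{ji}&=n^{-1/2}\mu_{t_j}+\sqrt n\int_i\p_x\sigma_j[\sigma'_{t_j}(w'_s-w'_{t_j})]\,dw_s,\\
\rho_{ji}&=\sqrt n\int_i\varrho_{j,s}\,dw_s,\qquad\rho'_{ji}=\sqrt n\int_i(\mu_s-\mu_{t_j})\,ds,
\end{align*}
and $\varrho_{j,s}=\sigma(X^\star_{s-},\tz)-\sigma_j-\p_x\sigma_j[\sigma'_{t_j}(w'_s-w'_{t_j})]$ for $s>t_j$. Taylor's formula gives
\[
|\varrho_{j,s}|\le C\Big(|A_{s-}-A_{t_j}|+\Big|\int_{t_j}^s\sigma'_{v-}dw'_v\Big|^2+\Big|\int_{t_j}^s(\sigma'_{v-}-\sigma'_{t_j})dw'_v\Big|\Big).
\]
By \eqref{osc} and the inequalities of Doob and Jensen, $\aE\sup_s|\varrho_{j,s}|\le CL/n$. Davis's inequality then gives $\aE|\rho_{ji}|\le CL/n$. Also, $E|\rho'_{ji}|^2\le\delta_j^2/n$ with $\delta_j^2=E\sup_s|\mu_s-\mu_{t_j}|^2$. Since $\mu$ is bounded and c\`adl\`ag, $n^{-1}\sum_j\delta_j\to0$.

Expand $z_\lam$ around $O_jZ_i$ to first order. Use the bound $C\lam^{-1/2}$ on $\p z_\lam$ for $\rho_{ji}$, the bound $C|Z_i|$ for $\rho'_{ji}$, and \eqref{euler} for the Taylor remainder. This yields
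\begin{equation}\label{exp1}
\bar z_j=N_j+\frac1L\sum_{i=j+1}^{j+L}\p z_\lam(O_jZ_i)[S_j^{-1/2}\eta_{ji}]+R_j,\qquad
\sqrt n\,\aE|R_j|\le C\sqrt\lam+o(1).
\end{equation}

Split $w'_s-w'_{t_j}$ at $t_{i-1}$ in $\eta_{ji}$. Under reflection of $w'$ after $t_{i-1}$, the factor $\p z_\lam(O_jZ_i)$ changes sign, while the drift term and the iterated integral over $(t_{i-1},t_i]$ do not. These two parts therefore have conditional mean zero. So the $i$th summand in \eqref{exp1} has $E_{i-1}$-mean $\Xi_j(w'_{t_{i-1}}-w'_{t_j})$, where $\Xi_j$ is a bounded $\mathcal F_{t_j}$-measurable linear map. Its second moment is at most $CL/n$. Hence
\[
\bar z_j=N_j+M_j+\widetilde M_j+R_j,\qquad M_j=\frac1L\sum_{i=j+1}^{j+L}\Xi_j(w'_{t_{i-1}}-w'_{t_j}),
\]
where the martingale sum $\widetilde M_j$ satisfies $E_j\widetilde M_j=0$ and $E|\widetilde M_j|^2\le C/n$.

\textit{Step 2: bias.} We have $N_j+M_j=\sum_{i=j+1}^{j+L}\xi_i$, where
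\[
\xi_i=L^{-1}z_\lam(O_jZ_i)+L^{-1}(j+L-i)\,\Xi_j(w'_{t_i}-w'_{t_{i-1}}).
\]
Given $\mathcal F_{t_j}$, these variables are independent and centered, and $E_j|\xi_i|^3\le CL^{-3}$. Replace $\xi_i$ by $-\xi_i$ one index at a time, as in Lindeberg's method. The first two moments agree and $\psi$ is odd, so \eqref{psib} gives
\[
2\,|E_j\psi(N_j+M_j)|\le C\tau^{-2}L^{-2}\le C\lam^2n^{-1/2}.
\]
Next, $|\psi(v+h)-\psi(v)-h|\le C\tau^{-1}(|v|+|h|)|h|$, and $E|N_j+M_j|^2\le C/L$. Adding $\widetilde M_j$ thus changes the conditional mean by at most $C\tau^{-1}(Ln)^{-1/2}\le C\lam^{3/2}n^{-1/2}$ in $L^1$. Adding $R_j$ changes it by at most $E_j|R_j|$. Therefore
\begin{equation}\label{bias}
\sqrt n\,\aE\,|E_j\psi(\bar z_j)|\le C\sqrt\lam+o(1).
\end{equation}

\textit{Step 3: fluctuation.} Put $D_j=W_j^\top(\psi(\bar z_j)-N_j)$. Since $|\psi(N_j)-N_j|\le C|N_j|^2/\tau$, \eqref{L2} gives $L\,\aE|D_j|^2\le C\lam$. The variables $D_j-E_jD_j$ are martingale differences along each residue class modulo $L$. Consequently
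\[
E\Big|n^{-1/2}\sum_j(D_j-E_jD_j)\Big|^2\le L\,\aE|D_j|^2\le C\lam .
\]
Together with \eqref{bias}, this shows that $\sqrt n\,\G_n^\star(\tz)$ differs in $L^1$ by at most $C\sqrt\lam+o(1)$ from
\[
\frac1{2\sqrt n}\sum_jW_j^\top N_j=\frac1{2\sqrt n}\sum_{i=1}^n\ \frac1L\sum_{j=(i-L)\vee0}^{(i-1)\wedge(n-L)}W_j^\top z_\lam(O_jZ_i).
\]
The right side is a martingale sum in $i$ with bounded variance, which proves the first claim. If $\lam\to0$, then $W_j=B_j$ for large $n$. By \eqref{osc} and \eqref{zb}, the difference between this sum and $\Delta_n$ then has second moment at most $C(\lam^2+L/n)$.
\end{proof}

\subsection{Dependence on the parameter}

\begin{lem}\label{lem:mono}
There are positive variables $c_n$ with $1/c_n=O_p(1)$ such that, with probability tending to one,
\[
|\G_n^\star(\tz+u)-\G_n^\star(\tz)|\ge c_n\min(|u|,\tau)\qquad\text{for all }|u|\le2n^{-1/5}.
\]
If $\lam\to0$ and $u_n=O_p(n^{-1/2})$, then $\G_n^\star(\tz+u_n)-\G_n^\star(\tz)=-\I u_n+o_p(n^{-1/2})$.
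\end{lem}

\begin{proof}
Let $F(x,y,\theta)=z_\lam(S(x,\theta)^{-1/2}y)$. For bounded $x$, \eqref{zb} gives $|\p_\theta F|+|\p_\theta^2F|\le C|y|^2$ and $|\p_y\p_\theta F|\le C|y|$. Differentiating \eqref{meanz} gives $E_j\p_\theta F(x_j^\star,\sigma_jZ_i,\tz)=-B_j$ for $i>j$. So $v_j=\bar z_j-\bar z_j(\tz+u)$ satisfies $|v_j-B_ju|\le\zeta_j|u|$, where
\[
\zeta_j=|\p_\theta\bar z_j(\tz)+B_j|+\frac{Cn^{-1/5}}L\sum_{i=j+1}^{j+L}|y_i^\star|^2 .
\]
These variables do not depend on $u$, and $\aE\zeta_j^2\to0$ by \eqref{euler}. Put $D_j=\psi(\bar z_j)-\psi(\bar z_j-v_j)$. Then $|D_j|\le C(1+\zeta_j)\min(|u|,\tau)$. Since $W$ is Lipschitz in $\theta$,
\begin{equation}\label{diffG}
\G_n^\star(\tz)-\G_n^\star(\tz+u)=\frac1{2n}\sum_jW_j^\top D_j+O(|u|\tau).
\end{equation}
The last term is $o(\min(|u|,\tau))$, because both $|u|$ and $\tau$ tend to zero.

We have $W_j=\alpha_jB_j$ with $1/C\le\alpha_j\le1$. The inner product of \eqref{diffG} with $u$ is therefore at least
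\[
\frac1{2n}\sum_j\alpha_j\langle v_j,D_j\rangle-o_p(1)\,|u|\min(|u|,\tau),
\]
uniformly in $u$. By \eqref{psib}, each $\langle v_j,D_j\rangle$ is nonnegative. It is at least $(M+2)^{-3}|v_j|\min(|v_j|,\tau)$ when $|\bar z_j|\le M\tau$.

Lemma \ref{lem:nd} provides a random $c>0$ such that, for large $n$ and every $u$, at least $(1-\pi_0)n/2$ indices satisfy $|B_ju|\ge c|u|$. Only $o_p(n)$ indices have $\zeta_j>c/2$. By \eqref{L2}, there is $M=O_p(1)$ for which at most $(1-\pi_0)n/4$ indices have $|\bar z_j|>M\tau$. The remaining indices have $|v_j|\ge c|u|/2$, and summing over them proves the first claim.

For the second, $|D_j-v_j|\le C|v_j|(|\bar z_j|+|v_j|)/\tau$. By \eqref{L2} and the Cauchy--Schwarz inequality, $n^{-1}\sum_j|D_j-B_ju_n|=o_p(n^{-1/2})$. It remains to use \eqref{diffG}, the eventual equality $W_j=B_j$, and $(2n)^{-1}\sum_jB_j^\top B_j\to\I$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{appB}

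Part (3) was proved in Lemma \ref{lem:pilot}. Changing $x_j$ alters one term of the sum in \eqref{defG}, by at most $2\tau/\lam$. Changing $y_i$ alters at most $L$ terms, each by at most $C/(\lam^2L)$. Both bounds hold for arbitrary values of the data. On the event in Assumption \ref{A2}, we thus have
\begin{equation}\label{perturb}
\sup_\theta|\G_n(\theta)-\G_n^\star(\theta)|\le\epsilon_n:=C\lam^{-3}\big(k_nn^{-5/4}+m_n/n\big).
\end{equation}
By Lemma \ref{lem:pilot}, with probability tending to one $\tz$ belongs to the set over which $|\G_n|$ is minimized, and $|\tes-\tz|\le2n^{-1/5}$. Then $|\G_n(\tes)|\le|\G_n(\tz)|$, and Lemmas \ref{lem:score} and \ref{lem:mono} give
\[
c_n\min(|\tes-\tz|,\tau)\le2|\G_n^\star(\tz)|+2\epsilon_n=O_p(n^{-1/2}+\epsilon_n).
\]
In both (1) and (2), $n^{-1/2}+\epsilon_n=o(\tau)$. Hence $\tes-\tz=O_p(n^{-1/2}+\epsilon_n)$, which proves (2).

Under \eqref{tuning}, $\epsilon_n=o(n^{-1/2})$. By \eqref{perturb} and the same two lemmas, every $u_n=O_p(n^{-1/2})$ satisfies
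\[
\sqrt n\,\G_n(\tz+u_n)=\Delta_n-\I\sqrt n\,u_n+o_p(1).
\]
The choice $u_n=n^{-1/2}\I^{-1}\Delta_n$ shows that the minimum of $|\G_n|$ is $o_p(n^{-1/2})$. The choice $u_n=\tes-\tz$ then gives
\begin{equation}\label{expansion}
\sqrt n(\tes-\tz)=\I^{-1}\Delta_n+o_p(1).
\end{equation}

The sum $\Delta_n$ is the leading term of the ordinary Gaussian quasi-score. Its summands are martingale differences with fourth moments $O(n^{-2})$, and their conditional covariances add up to $(2n)^{-1}\sum_iB_{i-1}^\top B_{i-1}\to\I$. They are even in the increments of $w'$, hence conditionally uncorrelated with those increments. They are stochastic integrals with respect to $w$, hence conditionally uncorrelated with the increments of bounded martingales orthogonal to $w'$. Jacod's theorem \cite[Theorem 2.2.15]{JP12} therefore gives stable convergence of $\Delta_n$ to $\I^{1/2}\mathsf Z$.

Finally, corrupted covariate values contribute at most $k_n/(n\lam^2)\to0$ to the estimator of $\I$. The other terms form a Riemann sum, with $o(n)$ bounded terms omitted, evaluated at a consistent estimator. This proves (1). \qed

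\section{Proof of Theorem \ref{thm2}}\label{appC}

\subsection{The contamination}
Fix $t>0$ and an integer $K\ge2$. Let $\epsilon=\epsilon_n\le1/2$ and $\omega=\omega_n\le1$ be positive numbers with
\[
v:=\epsilon\omega=tn^{-1/4}.
\]
Divide $[0,1]$ into blocks of $K\ell$ sampling intervals. On each block, let $\varphi$ rise linearly from $0$ to $1$ over the first $\ell$ intervals, stay at $1$, and fall linearly to $0$ over the last $\ell$ intervals.

Select the blocks independently with probability $\epsilon$. On a selected block where $X^\star$ starts at $x$, put
\[
X=X^\star-\omega n^{-1/4}a(x)\varphi .
\]
Elsewhere, including a final incomplete block, put $X=X^\star$. We report $x_j=X_{t_j}$. This contamination is non-anticipating. Since $\epsilon\sqrt n\to\infty$, it alters at most $2\epsilon n$ values with probability tending to one. Also, $\sup|X-X^\star|\to0$ in probability.

Let $\mathsf P_0$ be the law of $(X,y^\star)$ under $\tz$, and let $\mathsf P_1$ be the law of $(X^\star,y^\star)$ under $\tz+tu/\sqrt n$. Let $F_R$ be the event that the path has supremum norm less than $R$. We shall prove
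\begin{equation}\label{tv}
\sup_F\big|\mathsf P_0[F\cap F_R]-\mathsf P_1[F\cap F_R]\big|^2\le t^2\big(C/K+C_K\omega^2\big)+o(1).
\end{equation}
Here $C$ may depend on $R$, and $C_K$ on $R$ and $K$.

\subsection{Comparison on one block}
Modify $S$ outside $\{|x|\le R+1\}$ so that it is bounded and uniformly positive definite, with bounded first and second derivatives. For a block starting at $x$, let $\Pi_{\omega,v}$ be the law of the path $X^\star-\omega n^{-1/4}a(x)\varphi$ and the responses on the block, under the parameter $\tz+vn^{-1/4}u$. Given the preceding blocks, the next one has law $(1-\epsilon)\Pi_{0,0}+\epsilon\Pi_{\omega,0}$ under $\mathsf P_0$, and law $\Pi_{0,v}$ under $\mathsf P_1$. When $|x|>R$, replace both by $\Pi_{0,0}$. For large $n$, these modifications do not affect the restrictions to $F_R$.

Let $|x|\le R$, and temporarily treat $(\omega,v)\in[0,1]^2$ as free. By the Cameron--Martin formula, the density of $\Pi_{\omega,v}$ with respect to $\Pi_{0,0}$ at $(X,y)$ is
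\[
\Lik(\omega,v)=e^{-\omega\Gamma-\omega^2\Var(\Gamma)/2}\prod_i\frac{\phi(y_i;\Sigma_i(\omega,v))}{\phi(y_i;\Sigma_i(0,0))},
\]
where $\Gamma=\gamma^{-2}n^{-1/4}\int\varphi'_s\,a(x)^\top dX_s$ and
\[
\Sigma_i(\omega,v)=n\int_iS\big(X_s+\omega n^{-1/4}a(x)\varphi_s,\ \tz+vn^{-1/4}u\big)\,ds .
\]
Moments and norms below refer to $\Pi_{0,0}$. The variable $\Gamma$ is centered Gaussian with variance at most $C$, because $\int(\varphi')^2=2n/\ell$. The first and second derivatives of $\Sigma_i$ are $O(n^{-1/4})$ and $O(n^{-1/2})$, respectively.

Given $X$, the $K\ell$ factors of the product are independent, with fourth moments at most $\exp(Cn^{-1/2})$. So $\|\Lik\|_4\le C_K$. A first derivative of the logarithm of a factor has conditional mean $O(n^{-1/2})$ and conditional $L^8$ norm $O(n^{-1/4})$. A second derivative has $L^4$ norm $O(n^{-1/2})$. Rosenthal's inequality and the triangle inequality give $\|\p\log\Lik\|_8+\|\p^2\log\Lik\|_4\le C_K$. By H\"older's inequality,
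\begin{equation}\label{second}
\|\p^2\Lik(\omega,v)\|_2\le C_K .
\end{equation}

At the origin,
\[
(\p_\omega-\p_v)\Sigma_i=n^{3/4}\int_i\big\{\varphi_s\,\p_xS(X_s,\tz)[a(x)]-\p_\theta S(X_s,\tz)[u]\big\}\,ds .
\]
This is $O(n^{-1/4})$ on the $2\ell$ intervals where $\varphi<1$. On the others, \eqref{confound} bounds it by $Cn^{-1/4}\sup|X_s-x|$, with the supremum taken over the block. The Gaussian scores at the origin are conditionally independent and centered, so
\begin{equation}\label{first}
\|(\p_\omega-\p_v)\Lik(0,0)\|_2^2\le C+Cn^{-1/2}\big\{2\ell+(K\ell)^2/n\big\}\le C+o(1),
\end{equation}
with $C$ independent of $K$.

Return to $v=\epsilon\omega$. The mixture has density at least $1/2$ with respect to $\Pi_{0,0}$. Bounding relative entropy by the chi-square divergence, and applying Taylor's formula with \eqref{second} and \eqref{first}, we get
\begin{align*}
\KL\big(\Pi_{0,v}\,\|\,(1-\epsilon)\Pi_{0,0}+\epsilon\Pi_{\omega,0}\big)
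&\le2\big\|\Lik(0,v)-1-\epsilon\{\Lik(\omega,0)-1\}\big\|_2^2\\
&\le v^2\big(C+C_K\omega^2+o(1)\big).
\end{align*}
There are at most $\sqrt n/K$ complete blocks, and the incomplete one contributes at most $C_Kv^2=o(1)$. The chain rule and Pinsker's inequality prove \eqref{tv}.

\subsection{Conclusion}
For (1), we may assume $k_n\le n$. Take $\epsilon=k_n/(2n)$, so that $\omega=2tn^{3/4}/k_n\to0$. For fixed $t$, choose $R$ to make $\mathsf P_1[F_R^c]$ small, and then choose $K$ large. By \eqref{tv}, $\limsup_n\|\mathsf P_0-\mathsf P_1\|$ is then arbitrarily small. A diagonal argument lets $t$ tend to infinity.

For (2), let $k_n\ge cn^{3/4}$ for large $n$. Take $\epsilon=cn^{-1/4}/2$ and $\omega=2t/c$, with $t\le c/2$. Suppose that the convergence to $\nu$ persists under all these contaminations. Choose a continuity point $R$ of the law of $\sup|X^\star|$ such that the measure $\nu_R=\nu(\,\cdot\times F_R)$ is nonzero.

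The law of $\sqrt n(T_n-\tz)$ restricted to $F_R$ converges weakly to $\nu_R$ under $\mathsf P_0$, and to $\nu_R*\delta_{tu}$ under $\mathsf P_1$. Total variation is lower semicontinuous and $K$ is arbitrary, so \eqref{tv} gives $\|\nu_R-\nu_R*\delta_{tu}\|=o(t)$ as $t\downarrow0$. Hence
\[
\|\nu_R-\nu_R*\delta_u\|\le N\|\nu_R-\nu_R*\delta_{u/N}\|\to0\qquad(N\to\infty).
\]
A nonzero finite measure cannot be invariant under translation by $u\ne0$. This contradiction proves (2). \qed

\section{Proof of Theorem \ref{thm3}}\label{appD}

Write $b_n=\sqrt\kappa\,\mathsf z_n$, where $\mathsf z_n=\Phi^{-1}(1/2+k_n/n)$ is bounded. For each $\eta\in(0,1)$, there is therefore $\eta'>0$ such that
\begin{equation}\label{margin}
\Phi\big((1+\tfrac\eta2)\mathsf z_n\big)\ge\tfrac12+(1+\eta')\tfrac{k_n}n,\qquad
\Phi\big((1-\eta)\mathsf z_n\big)\le\tfrac12+(1-\eta')\tfrac{k_n}n .
\end{equation}
Note also that $2\kappa^2=\gamma^2/n$.

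\subsection{The upper bound}
Let $\mathsf e_j=\log\sum_iq_i(y^\star_{j+i})^2-x_j^\star-\theta$. This sequence is stationary and $2H$-dependent, and its law does not depend on $\theta$. Given $X^\star$, the variable $e^{\mathsf e_j}$ has the law of $\sum_iq_ig_i\chi_i$. Here the $\chi_i$ are independent chi-square variables with one degree of freedom, and $g_i=n\int_{j+i}e^{X_s^\star-x_j^\star}ds$.

Let $F$ be the event that $|X^\star_s-x_j^\star|\le1$ whenever $|s-t_j|\le H/n$. Its complement has probability $O(\sqrt\kappa)$. Put
\[
G=\sum_iq_i\,n\int_{j+i}(X_s^\star-x_j^\star)\,ds,\qquad \mathsf v=2\sum_iq_i^2 .
\]
The variable $G$ is centered Gaussian. Since $\kappa H\to\infty$, summing the exponential weights gives
\[
\mathsf v\sim\frac\kappa2,\qquad\Var(G)\sim\frac{2\gamma^2}n\sum_{i\ge1}\Big(\frac{e^{-\kappa i}}2\Big)^2\sim\frac\kappa2 .
\]
Thus $s_n^2:=\mathsf v+\Var(G)\sim\kappa$.

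The conditional mean of $e^{\mathsf e_j}$ is $1+G+R$, where
\[
E[|R|;F]\le C\sum_iq_i(|i|+1)/n\le C\kappa .
\]
Its conditional variance is $\mathsf v(1+R')$, where $1+R'\in[e^{-2},e^2]$ on $F$ and
\[
E[|R'|;F]\le C\mathsf v^{-1}\sum_iq_i^2\sqrt{(|i|+1)/n}\le C\sqrt\kappa .
\]
On $F$, the conditional Berry--Esseen error is at most $C\max_iq_i/\sqrt{\mathsf v}\le C\sqrt\kappa$. The function $\Phi$ is Lipschitz, and $\sup_z|\Phi(\alpha z)-\Phi(z)|\le C|\log\alpha|$ for $\alpha>0$. So, uniformly in $x$,
\[
P[e^{\mathsf e_j}\le1+x]=E\,\Phi\big((x-G)/\sqrt{\mathsf v}\big)+O(\sqrt\kappa)=\Phi(x/s_n)+O(\sqrt\kappa).
\]
For $x=O(\sqrt\kappa)$ we have $e^x-1=x+O(\kappa)$, and hence $P[\mathsf e_j\le x]=\Phi(x/s_n)+O(n^{-1/4})$.

Let $n'=n-2H+1$. By \eqref{margin}, the number of indices with $\mathsf e_j>(1+\eta)b_n$ has mean at most
\[
n'/2-(1+\eta')k_nn'/n+O(n^{3/4}).
\]
Its standard deviation is $O(\sqrt{nH})=o(k_n)$. With probability tending to one, this number is less than $n'/2-k_n$. The same holds for the indices with $\mathsf e_j<-(1+\eta)b_n$. A changed covariate value alters only one of the terms whose median is taken. So $k_n$ changes cannot move the median further than $(1+\eta)b_n$ from $\theta$, which proves (1).

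\subsection{A Gaussian model for the unobserved log-variance}
Under $P_\theta$, put $V_j=\theta+x_j^\star$ and $y=y^\star$. Fix $\tz\in\Theta$. We define another law $\Q$ for $(V,y)$, under which $V$ is a Gaussian autoregression around an independent center.

Let $\rho=1-\kappa$ and $\varsigma^2=2\kappa^2/(1-\rho^2)$, so that $\kappa\le\varsigma^2\le\kappa+O(\kappa^2)$. Take independent variables $f_0\sim N(\tz,1)$ and $\xi_n\sim N(0,\varsigma^2)$, and independent standard normal variables $e_1,\dots,e_n$ and $\varepsilon_0,\dots,\varepsilon_{n-1}$. Define
\begin{gather*}
y_{j+1}=\exp(f_j/2)\,e_{j+1},\qquad f_{j+1}=f_j+\kappa(e_{j+1}^2-1),\qquad\xi_j=\rho\,\xi_{j+1}+\sqrt2\,\kappa\,\varepsilon_j,\\
\bar V_j=f_j+\kappa\sum_{i=j+1}^n\rho^{\,i-j-1}(e_i^2-1),\qquad V_j=\bar V_j+\xi_j .
\end{gather*}
The recursion for $f$ is a volatility filter of the type studied in \cite{NF94}. The sequence $\xi$ is stationary Gaussian with correlations $\rho^{|i-j|}$, and it is independent of $(\bar V,y)$.

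\begin{lem}\label{lem:transfer}
There is $c>0$ with the following property for all large $n$. If $|\theta-\tz|\le1$ and $F$ is an event determined by $(V,y)$ with $\Q[F]\ge1/3$, then $P_\theta[F]\ge c$.
\end{lem}

\begin{proof}
Let $P'_\theta$ be the Euler version of $P_\theta$: given the covariate path, the $y_{j+1}$ are independent with laws $N(0,\exp V_j)$. The two conditional log-variances of $y_{j+1}$ differ by at most the oscillation $D$ of $X^\star$ over one sampling interval. Hence $\KL(P'_\theta\|P_\theta)\le nE[D^2\exp D]\le C$.

Extend $P'_\theta$ by drawing $f_0$ from $N(V_0,\varsigma^2)$. Under $\Q$, the vector $\bar V$ is a function of $(f_0,y)$. The densities of $(f_0,y,V)$ under $\Q$ and $P'_\theta$ are therefore, respectively,
\begin{gather*}
\phi(f_0-\tz;1)\,\phi(\xi_n;\varsigma^2)\prod_{j<n}\phi(\sqrt2\kappa\varepsilon_j;2\kappa^2)\,\phi(y_{j+1};\exp f_j),\\
\phi(V_0-\theta;1)\,\phi(f_0-V_0;\varsigma^2)\prod_{j<n}\phi(V_{j+1}-V_j;2\kappa^2)\,\phi(y_{j+1};\exp V_j).
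\end{gather*}
We bound the $\Q$-expectation of the logarithm of their ratio. The variable $U_j=V_j-f_j$ is centered, and $EU_j^2\le\varsigma^2+2\kappa^2/(1-\rho^2)=2\varsigma^2$. So the factors outside the products contribute at most $C$.

The definitions give $U_j=\rho U_{j+1}+\kappa(e_{j+1}^2-1)+\sqrt2\kappa\varepsilon_j$, and therefore
\[
V_{j+1}-V_j=\kappa U_{j+1}-\sqrt2\,\kappa\,\varepsilon_j .
\]
Since $\varepsilon_j$ is independent of $U_{j+1}$, the $j$th increment factor contributes $EU_{j+1}^2/4\le\varsigma^2/2$.

The $j$th response factor contributes
\[
\tfrac12E\big[U_j+e_{j+1}^2\{\exp(-U_j)-1\}\big]=\tfrac12\big\{E[e_{j+1}^2\exp(-U_j)]-1\big\}.
\]
For $\alpha\ge0$ we have $E\exp\{-\alpha(e_1^2-1)\}=\exp(\alpha)(1+2\alpha)^{-1/2}\le\exp(\alpha^2)$. Inserting the factor $e_1^2$ divides this expectation by $1+2\alpha$. The coefficient of $e_{j+1}^2-1$ in $U_j$ is $\kappa$, so
\[
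E[e_{j+1}^2\exp(-U_j)]\le\frac1{1+2\kappa}\exp\Big(\frac{\varsigma^2}2+\frac{\kappa^2}{1-\rho^2}\Big)=\frac{\exp(\varsigma^2)}{1+2\kappa}.
\]
The two contributions together are at most
\[
\frac{\varsigma^2}2+\frac12\Big(\frac{\exp(\varsigma^2)}{1+2\kappa}-1\Big)=\varsigma^2-\kappa+O(\kappa^2)=O(1/n).
\]
Summing over $j$ gives $\KL(\Q\|P'_\theta)\le C$. For any two laws, $P[F]\ge\exp\{-(\KL(Q\|P)+\log2)/Q[F]\}$. Applying this inequality twice proves the lemma.
\end{proof}

\subsection{The coupling and the exact lower bound}
The next proof uses the known fact that the signs of a Gaussian free field, given its absolute values, form an Ising model; see \cite{LW16} and the related cluster swapping of \cite{She05}.

\begin{lem}\label{lem:couple}
For any $b=b(n)\ge0$, there is a coupling of $\zeta^+\overset{d}=\xi+b$ and $\zeta^-\overset{d}=\xi-b$ such that
\[
\#\{j:\zeta_j^+\ne\zeta_j^-\}=(n+1)\{2\Phi(b/\varsigma)-1\}+O_p(n^{3/4}).
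\]
\end{lem}

\begin{proof}
The precision matrix $\Lambda$ of $\xi$ is tridiagonal, with off-diagonal entries $-\rho/(2\kappa^2)$. Its row sums are $(1-\rho)^2/(2\kappa^2)$, or $(1-\rho)/(2\kappa^2)$ at the two ends, so they are positive. Since $\zeta^-\overset d=-\zeta^+$, the vectors of absolute values have the same law, and we take them to be equal. Given these values, the signs $\mathsf s\in\{-1,1\}^{n+1}$ have laws
\[
\mathsf p_\pm(\mathsf s)\propto\exp\Big(\sum_jJ_j\mathsf s_j\mathsf s_{j+1}\pm\sum_jh_j\mathsf s_j\Big),\qquad J_j,h_j\ge0 .
\]
Holley's theorem \cite{Hol74} states that two positive laws on $\{-1,1\}^{n+1}$ satisfying
\[
\mathsf p_+(\mathsf s\vee\mathsf s')\,\mathsf p_-(\mathsf s\wedge\mathsf s')\ge\mathsf p_+(\mathsf s)\,\mathsf p_-(\mathsf s')
\]
admit a coupling with $\mathsf s^+\ge\mathsf s^-$ coordinatewise. The condition holds here, because $\mathsf s_j\mathsf s_{j+1}$ is supermodular and $h_j\ge0$. Under this coupling,
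\[
\#\{j:\zeta_j^+\ne\zeta_j^-\}=\#\{j:\zeta_j^+>0\}-\#\{j:\zeta_j^->0\}.
\]
The right side has the stated mean. By the Hermite expansion, the covariance of the $i$th and $j$th indicators in either count is at most $\rho^{|i-j|}$. Each count thus has variance $O(n/\kappa)=O(n^{3/2})$.
\end{proof}

To prove (2), take $b=(1-\eta)b_n$ and $\theta_\pm=\tz\mp b$. Let the coupling be independent of $(\bar V,y)$, and put $x^\pm=\bar V-\tz+\zeta^\pm$. Then $(x^\pm+\theta_\pm,y)$ has law $\Q$ for either sign.

By Lemma \ref{lem:couple}, \eqref{margin} and $\varsigma^2\ge\kappa$, the vectors $x^+$ and $x^-$ differ in at most $2k_n$ places with probability tending to one. In that case some vector $x$ differs from each of them in at most $k_n$ places. The value $T_n(x,y)$ is at distance at least $b$ from one of $\theta_\pm$. Evaluating $\mathcal E_n(T_n,\theta_\pm)$ at the clean sample $(V-\theta_\pm,y)$, we obtain
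\[
\Q[\mathcal E_n(T_n,\theta_+)\ge b]+\Q[\mathcal E_n(T_n,\theta_-)\ge b]\ge1-o(1).
\]
Lemma \ref{lem:transfer} now proves (2).

\subsection{Non-random spikes}
Let $g_i(j)=(1-|j/\ell-i|)_+$ for $0\le i\le N=\lceil n/\ell\rceil$. These vectors sum to one on $\{0,\dots,n\}$. Since $\kappa\asymp1/\ell$, every combination $g=\sum_i\alpha_ig_i$ satisfies
\[
g^\top\Lambda g=\frac{g(n)^2}{\varsigma^2}+\sum_{j<n}\frac{\{g(j)-\rho g(j+1)\}^2}{2\kappa^2}\le\frac{|\alpha|^2}{s^2},\qquad s=c_0n^{-1/4},
\]
for a constant $c_0>0$. Hence $\Lambda^{-1}-s^2\sum_ig_ig_i^\top$ is nonnegative definite. We may therefore write $\xi=\xi'+s\sum_iG_ig_i$, where the $G_i$ are independent standard normal variables, independent of $(\xi',\bar V,y)$.

We now use priors whose Fourier transforms agree near the origin, as in \cite{CJ10,KG24}. Let $\mathsf K$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Put
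\[
M=2\sqrt{\log n},\qquad\mathsf K_M(x)=M\mathsf K(Mx),\qquad\epsilon=\frac{k_n}{4n},\qquad\mathsf d=\frac{\epsilon}{M\|\mathsf K'\|_1}.
\]
The function $h=\mathsf K_M(\cdot-\mathsf d)-\mathsf K_M$ has integral zero, and $\|h\|_1\le\epsilon$. Let $\varpi_0$ and $\varpi_1$ be the probability measures proportional to $\delta_0+h^+dx$ and $\delta_{\mathsf d}+h^-dx$. They have the same normalizing constant, and $\varpi_\iota(\{\iota\mathsf d\})\ge1-\epsilon$ for $\iota=0,1$. Their difference is proportional to $(\delta_{\mathsf d}-\delta_0)*(\delta_0-\mathsf K_M)$.

Write $\phi=\phi(\cdot;1)$. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ gives
\begin{equation}\label{match}
\|(\varpi_1-\varpi_0)*\phi\|_1\le2\|\phi-\mathsf K_M*\phi\|_1\le Ce^{-M^2/4}=C/n .
\end{equation}

Under hypothesis $\iota$, take $\theta=\tz-\iota s\mathsf d$ and $\Upsilon=s\sum_i(\beta_i-\iota\mathsf d)g_i$, where the $\beta_i$ are drawn independently from $\varpi_\iota$. Each $g_i$ has fewer than $2\ell$ nonzero entries, and $N\epsilon\to\infty$. So $\Upsilon$ has at most $k_n$ nonzero entries with probability tending to one. Under $\Q$ and either hypothesis, the reported covariate is
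\[
V-\theta+\Upsilon=\bar V-\tz+\xi'+s\sum_i(G_i+\beta_i)g_i .
\]
By \eqref{match}, the two laws of the data are at distance $O(N/n)\to0$.

For one of the hypotheses, the error of $T_n$ is therefore at least $s\mathsf d/2$ with probability at least $1/2-o(1)$. By averaging, some realization of $\Upsilon$ with at most $k_n$ nonzero entries makes the $\Q$-probability of this event at least $1/3$. Since $s\mathsf d\asymp b_n/\sqrt{\log n}$, Lemma \ref{lem:transfer} proves (3). \qed

\begin{thebibliography}{99}
\bibitem{CJ10} T.~T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \textit{Ann. Statist.}, 38:100--145, 2010.
\bibitem{CGR18} M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \textit{Ann. Statist.}, 46:1932--1960, 2018.
\bibitem{CKMY22} S. Chen, F. Koehler, A. Moitra, and M. Yau. Kalman filtering with adversarial corruptions. arXiv:2111.06395, 2021.
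\bibitem{COP14} K. Christensen, R.~C.~A. Oomen, and M. Podolskij. Fact or friction: jumps at ultra high frequency. \textit{J. Financ. Econ.}, 114:576--599, 2014.
\bibitem{EM25} S. Eguchi and H. Masuda. Robustified Gaussian quasi-likelihood inference for volatility. arXiv:2510.02666, 2025.
\bibitem{EM26} S. Eguchi and H. Masuda. Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463, 2026.
\bibitem{FN96} D.~P. Foster and D.~B. Nelson. Continuous record asymptotics for rolling sample variance estimators. \textit{Econometrica}, 64:139--174, 1996.
\bibitem{GJ93} V. Genon-Catalot and J. Jacod. On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 29:119--151, 1993.
\bibitem{Gob01} E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \textit{Bernoulli}, 7:899--912, 2001.
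\bibitem{HRRS86} F.~R. Hampel, E.~M. Ronchetti, P.~J. Rousseeuw, and W.~A. Stahel. \textit{Robust Statistics: The Approach Based on Influence Functions}. Wiley, 1986.
\bibitem{Hol74} R. Holley. Remarks on the FKG inequalities. \textit{Comm. Math. Phys.}, 36:227--231, 1974.
\bibitem{Hub64} P.~J. Huber. Robust estimation of a location parameter. \textit{Ann. Math. Statist.}, 35:73--101, 1964.
\bibitem{IY21} H. Inatsugu and N. Yoshida. Global jump filters and quasi-likelihood analysis for volatility. \textit{Ann. Inst. Statist. Math.}, 73:555--598, 2021.
\bibitem{JP12} J. Jacod and P. Protter. \textit{Discretization of Processes}. Springer, 2012.
\bibitem{KG24} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
\bibitem{LS13} S. Lee and J. Song. Minimum density power divergence estimator for diffusion processes. \textit{Ann. Inst. Statist. Math.}, 65:213--236, 2013.
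\bibitem{LW16} T. Lupu and W. Werner. A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field. \textit{Electron. Commun. Probab.}, 21, paper 13, 2016.
\bibitem{Min19} S. Minsker. Distributed statistical estimation and rates of convergence in normal approximation. \textit{Electron. J. Stat.}, 13:5213--5252, 2019.
\bibitem{NS26} T. Nakagawa and Y. Shimizu. Robust estimation via $\gamma$-divergence for diffusion processes. arXiv:2603.04752, 2026.
\bibitem{NF94} D.~B. Nelson and D.~P. Foster. Asymptotic filtering theory for univariate ARCH models. \textit{Econometrica}, 62:1--41, 1994.
\bibitem{Rou84} P.~J. Rousseeuw. Least median of squares regression. \textit{J. Amer. Statist. Assoc.}, 79:871--880, 1984.
\bibitem{She05} S. Sheffield. Random surfaces. \textit{Ast\'erisque}, 304, 2005.
\bibitem{SY06} Y. Shimizu and N. Yoshida. Estimation of parameters for diffusion processes with jumps from discrete observations. \textit{Stat. Inference Stoch. Process.}, 9:227--277, 2006.
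\bibitem{UY13} M. Uchida and N. Yoshida. Quasi likelihood analysis of volatility and nondegeneracy of statistical random field. \textit{Stochastic Process. Appl.}, 123:2851--2876, 2013.
\end{thebibliography}

\end{document}
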